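\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Estimation error in football analytics:\\ Bounding the error of an Expected Threat model by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Expected Threat (xT) model values actions in football through a Markov chain that is estimated from match data. Van Arem, S\"ohl, Bruinsma and Jongbloed bound its estimation error by combining a truncation bound, a perturbation inequality and two concentration bounds. We give a shorter proof of their theorem. One step of the estimated Value Iteration is tested at two fixed vectors, one above and one below the true values. Monotonicity then carries the outcome to every iterate. The proof keeps the original constants and confidence level, and it needs no bound on the norm of the error in the transition matrix. For $M$ game states and $N$ training points, it also lowers the order of the bound from $M^{3/2}\sqrt{\log(M)/N}$ to $M^{1/2}\sqrt{\log(M)/N}$ when transitions are estimated by counting independent actions.
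\end{abstract}

\noindent\textbf{Keywords:} Sports analytics, Expected Threat, Markov chains, Error quantification, Value Iteration

\section{Introduction}
A pass or dribble in football can be valued by how much it raises the chance that the possession ends in a goal. The Expected Threat model \citep{Rudd2011,Singh2018} computes this chance from a Markov chain on zones of the pitch. The chain is fitted to a finite data set, so anyone who rates players with the model needs to know how far the fitted values can be from the true ones.

The main theorem of \citet[Theorem~5]{vanArem2026} answers this question with a bound in terms of the number of game states and the number of training points. Its proof passes through the exact solution of the estimated model and rests on four propositions. The first controls the truncation of a matrix geometric series, and the second compares the solutions of two linear systems. The other two bound the errors in the goal probabilities and in the transition matrix.

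This paper has two aims: (1) to prove that theorem without these intermediate results, and (2) to show that the same argument gives a better dependence on the number of game states.

We begin with the model and the earlier work on its error. We then state one standard tail bound, followed by the theorem and its refinement. The proofs are in Appendix~\ref{app: proofs}. The only outside result on which they draw is Hoeffding's lemma.

\section{Expected Threat model}
\subsection{Theoretical framework}
Let $S$ be a set of $M$ game states. From state $s$, the next action is a goal with probability $g(s)$ and moves the ball to state $s'$ with probability $T(s,s')$. Otherwise, possession is lost. The vector $xT\in[0,1]^M$ lists the probabilities that the possession ends in a goal, and it satisfies
\begin{equation}\label{eq: true model}
    xT = g + T\cdot xT.
\end{equation}
Inequalities, maxima and minima of vectors are taken entry by entry, and a scalar stands for the corresponding constant vector. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector and the largest absolute row sum of a matrix.

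\subsection{Estimation}
Given estimates $\hat g\in[0,1]^M$ and $\hat T\in[0,1]^{M\times M}$, write
\[
    \hat F(w)=\hat g+\hat Tw.
\]
Value Iteration starts from $\widehat{xT}^{(0)}=0$ and computes $\widehat{xT}^{(k)}=\hat F\big(\widehat{xT}^{(k-1)}\big)$, so that $\widehat{xT}^{(1)}=\hat g$. We use two properties of $\hat F$. It is monotone: $w\le w'$ implies $\hat F(w)\le\hat F(w')$, because $\hat T$ has no negative entries. It is also affine, so applying it $k$ times gives
\begin{equation}\label{eq: affine}
    \hat F^k(w)=\widehat{xT}^{(k)}+\hat T^kw.
\end{equation}

\subsection{Quantifying the model quality}
Consider a training set of $N$ actions, of which a proportion $p_g\in(0,1)$ are shots. The theorem of \citet{vanArem2026} states that, with probability at least $1-\alpha$,
\begin{equation}\label{eq: original bound}
\begin{split}
    \big\|xT-\widehat{xT}^{(k)}\big\|_\infty
    &<\frac{1}{1-\|T\|_\infty}\left(\frac{M^{1/2}}{\sqrt{p_g}}\sqrt{\frac{\log(2M/\alpha)}{2N}}
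    +\frac{M^{3/2}}{\sqrt{1-p_g}}\sqrt{\frac{\log(2M^2/\alpha)}{2N}}\right)\\
    &\quad+\frac{\|\hat g\|_\infty\,\|\hat T\|_\infty^k}{1-\|\hat T\|_\infty}.
\end{split}
\end{equation}
They call the first term the statistical error and the second the numerical error.

In reinforcement learning, this estimation problem is known as plug-in policy evaluation. The usual short argument there applies a concentration inequality at the true value vector, which is not random \citep{Azar2012,Agarwal2020}. In the present setting, that argument puts $1-\|\hat T\|_\infty$ in the denominator of the statistical error. This is harmless in a discounted model, where $\|T\|_\infty$ and $\|\hat T\|_\infty$ both equal the discount factor. Here $\|\hat T\|_\infty$ is random and can be much closer to $1$ than $\|T\|_\infty$, so the argument does not by itself give \eqref{eq: original bound}. For discounted models, \citet{Pananjady2021} obtain finer bounds in terms of the true chain through a leave-one-out argument, with unspecified constants and a minimal sample size.

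Our proof combines concentration at fixed vectors with the classical comparison principle of dynamic programming \citep[Section~6.2]{Puterman1994}. Monotonicity has been used with sampled transitions before. \citet{Sidford2018} design an algorithm whose iterates stay below the true values. Closest in spirit is the residual bracketing of \citet{Zurek2026}, who use a monotone scalar residual to control a deviation by its values at two endpoints, within a leave-one-out analysis. The two vectors used below are explicit and deterministic, so no auxiliary chain is needed.

\section{Theoretical results}
We work under the assumptions used by \citet{vanArem2026}. The data are spread evenly over the game states, which gives the sample sizes $\bar N_g=p_gN/M$ and $\bar N_T=(1-p_g)N/M$.
\begin{enumerate}
    \item[(A1)] The true model satisfies $\|T\|_\infty<1$.
    \item[(A2)] Each $\hat g(s)$ is the mean of $\bar N_g$ independent Bernoulli variables with expectation $g(s)$. Each $\hat T(s,s')$ is the mean of $\bar N_T$ independent Bernoulli variables with expectation $T(s,s')$. Different entries may depend on each other in any way.
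    \item[(A3)] The estimated model satisfies $\|\hat T\|_\infty<1$, and its values are probabilities: $\widehat{xT}^{(k)}\le1$ for all $k$.
\end{enumerate}

The second half of (A3) is part of being an Expected Threat model. It holds whenever the estimates describe a Markov chain, that is, when $\hat g(s)+\sum_{s'}\hat T(s,s')\le1$ for all $s$. The original proof uses it in the step $\|(T-\hat T)\widehat{xT}\|_\infty\le\|T-\hat T\|_\infty$, where $\widehat{xT}$ is the increasing limit of the iterates. Appendix~\ref{app: example} shows that \eqref{eq: original bound} is false without it.

Assumption (A3) concerns the observed sample. We do not condition on it or require it to hold almost surely. The results give an event of probability at least $1-\alpha$ on which (A3) implies the bound.

\subsection{Concentration inequality}
For a fixed vector $w$, each entry of $\hat F(w)$ is a sum of empirical means. Such a sum obeys Hoeffding's inequality even if the means are dependent. This observation is due to \citet[Section~5]{Hoeffding1963}; see also \citet{Janson2004}. Its short proof is included for completeness.

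\begin{proposition}\label{prop: concentration}
    Let $X=X_1+\dots+X_r$, where each $X_j$ is the mean of $n_j$ independent random variables with values in $[0,1]$. The $X_j$ need not be independent of each other. Put $\sigma=\sum_j n_j^{-1/2}$. Then, for every $t>0$ and either choice of sign,
    \[
        P\big(\pm(X-EX)\ge\sigma t\big)\le e^{-2t^2}.
    \]
\end{proposition}

\subsection{Estimation error}
To bound the error, we surround the true values by a margin $\delta$ and cut the resulting box off at $0$ and $1$. The true map $w\mapsto g+Tw$ shrinks this margin to $\|T\|_\infty\delta$, which leaves room $(1-\|T\|_\infty)\delta$ for sampling noise. Since $\hat F$ is monotone, the noise only has to be checked at the lowest and the highest corner of the box. This leads to the following theorem.

\begin{theorem}\label{thm: estimation error}
    Assume (A1) and (A2), let $\alpha\in(0,1)$, and define
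    \begin{equation}\label{eq: delta}
        \delta=\frac{1}{1-\|T\|_\infty}\left(\frac{M^{1/2}}{\sqrt{p_g}}+\frac{M^{3/2}}{\sqrt{1-p_g}}\right)\sqrt{\frac{\log(2M/\alpha)}{2N}}.
    \end{equation}
    With probability at least $1-\alpha$, if the estimated model satisfies (A3), then
    \begin{equation}\label{eq: main bound}
        \big\|xT-\widehat{xT}^{(k)}\big\|_\infty<\delta+\frac{\|\hat g\|_\infty\,\|\hat T\|_\infty^k}{1-\|\hat T\|_\infty}
        \qquad\text{for all }k\ge1.
    \end{equation}
\end{theorem}

Because $\log(2M/\alpha)\le\log(2M^2/\alpha)$, Theorem~\ref{thm: estimation error} contains the bound \eqref{eq: original bound}.

The power $M^{3/2}$ appears because (A2) says nothing about how the entries in a row of $\hat T$ are related. When a row is obtained by counting, each observed action contributes to at most one entry. The same proof then saves a factor $M$ in the transition term.

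\begin{corollary}\label{cor: counting}
    Suppose in addition that each row of $\hat T$ lists the relative frequencies of the destinations of $\bar N_T$ independent actions, each of which ends in at most one game state. Then Theorem~\ref{thm: estimation error} holds with $M^{3/2}$ replaced by $M^{1/2}$ in \eqref{eq: delta}.
\end{corollary}

\section{Discussion}
We set out (1) to simplify the proof of the error bound for the Expected Threat model, and (2) to improve its dependence on $M$. The original proof is already elementary, and the gain lies in the steps that disappear. The exact solution of the estimated model is never introduced, so there is no split of the error, no matrix series and no perturbation inequality. The quantities $\|g-\hat g\|_\infty$ and $\|T-\hat T\|_\infty$ are never bounded. What remains is one union bound over $2M$ events and the monotonicity of Value Iteration.

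Having a single union bound also settles the confidence level. The two concentration bounds of \citet{vanArem2026} each allow a failure probability of $\alpha$, so combining them directly gives \eqref{eq: original bound} at level $1-2\alpha$. Theorem~\ref{thm: estimation error} confirms the level $1-\alpha$ that they state.

Those authors expected the error to grow more slowly than $M^{3/2}\sqrt{\log(M)/N}$, and their simulations trace most of it to the goal probabilities. Corollary~\ref{cor: counting} agrees with both points. Its two statistical terms are of order $M^{1/2}\sqrt{\log(M)/N}$, and for $p_g=0.02$ the goal term is seven times the transition term. A limitation shared with the original theorem is the even spread of data over the game states. Real matches visit some states far less often than others, so the corollary does not replace the rules of thumb that they obtain by simulation.

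\appendix

\section{Proofs of propositions and theorems}\label{app: proofs}
Hoeffding's lemma \citep{Hoeffding1963} states that $Ee^{\lambda(U-EU)}\le e^{\lambda^2/8}$ for every random variable $U$ with values in $[0,1]$ and every real $\lambda$.

\begin{proof}[Proof of Proposition~\ref{prop: concentration}]
    Put $Y_j=\sqrt{n_j}\,(X_j-EX_j)$. Hoeffding's lemma and the independence within $X_j$ give $Ee^{\lambda Y_j}\le e^{\lambda^2/8}$. We have $(X-EX)/\sigma=\sum_j\pi_jY_j$, where the weights $\pi_j=n_j^{-1/2}/\sigma$ sum to $1$. By Markov's inequality and the convexity of the exponential,
    \[
        P\Big(\pm\sum_j\pi_jY_j\ge t\Big)\le e^{-4t^2}\sum_j\pi_j\,Ee^{\pm4tY_j}\le e^{-2t^2}. \qedhere
    \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: estimation error}]
    Write $v=xT$ and $v_k=\widehat{xT}^{(k)}$, and define two deterministic vectors in $[0,1]^M$ by
    \[
        \ell=\max(v-\delta,0),\qquad u=\min(v+\delta,1).
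    \]
    By \eqref{eq: true model},
    \[
        E\hat F(\ell)=g+T\ell\ge v-\|T\|_\infty\delta,\qquad
        E\hat F(u)=g+Tu\le v+\|T\|_\infty\delta.
    \]
    For $w\in\{\ell,u\}$, each entry $\hat g(s)+\sum_{s'}\hat T(s,s')w(s')$ of $\hat F(w)$ is a sum of $M+1$ means as in Proposition~\ref{prop: concentration}, with $\sigma=\bar N_g^{-1/2}+M\bar N_T^{-1/2}$. Take $t=\sqrt{\log(2M/\alpha)/2}$, so that $\sigma t=(1-\|T\|_\infty)\delta$ and $e^{-2t^2}=\alpha/(2M)$. A union bound over these $2M$ entries shows that, with probability at least $1-\alpha$,
    \begin{equation}\label{eq: corners}
        v-\delta<\hat F(\ell)\qquad\text{and}\qquad\hat F(u)<v+\delta.
    \end{equation}
    Suppose that \eqref{eq: corners} and (A3) hold.

    \emph{Upper bound.} We have $v_0=0\le u$. If $v_{k-1}\le u$, then $v_k\le\hat F(u)<v+\delta$, and hence $v_k\le u$ because $v_k\le1$. By induction, $v_k<v+\delta$ for all $k\ge1$.

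    \emph{Lower bound.} Since $\hat F(\ell)\ge0$, \eqref{eq: corners} gives $\ell\le\hat F(\ell)$. Monotonicity and \eqref{eq: affine} then give
    \[
        v-\delta<\hat F(\ell)\le\hat F^k(\ell)=v_k+\hat T^k\ell\le v_k+\|\hat T\|_\infty^k\|\ell\|_\infty.
    \]
    Taking norms in $0\le\ell\le\hat g+\hat T\ell$ yields $\|\ell\|_\infty\le\|\hat g\|_\infty/(1-\|\hat T\|_\infty)$, which proves \eqref{eq: main bound}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: counting}]
    Give an action the value $w(s')$ if it ends in game state $s'$, and $0$ if it ends in no game state. Then $(\hat Tw)(s)$ is a single mean of $\bar N_T$ independent variables in $[0,1]$. The preceding proof therefore applies with $\sigma=\bar N_g^{-1/2}+\bar N_T^{-1/2}$.
\end{proof}

\section{Why the estimated values must be probabilities}\label{app: example}
This example is not used in the proofs. Fix a rational $p_g$, take $M=1$ and $g=T=1/2$, so that $xT=1$, and let all $N$ Bernoulli variables be independent. For $\alpha=2^{1-N}$, the statistical term in \eqref{eq: original bound} does not depend on $N$. The event that $\hat g=1$ and $\hat T=1-1/\bar N_T$ has probability $\bar N_T2^{-N}$, which exceeds $\alpha$ when $\bar N_T\ge3$. On this event $\|\hat T\|_\infty<1$, and as $k\to\infty$ the error tends to $\bar N_T-1$ while the numerical term tends to $0$. Taking first $N$ and then $k$ large shows that \eqref{eq: original bound} fails if the second half of (A3) is dropped.

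\end{document}
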